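# HOW MANY CLASSES DOES ZERO COMPLEMENTARY RISK RECOVER? A SHARP THRESHOLD FOR MIN$k$ LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Min$k$ model of instance-dependent complementary label learning, each instance is annotated with one of the $k$ classes, out of $K$, that a teacher finds least likely. Standard losses train a classifier never to predict this label. We ask what a classifier that meets this goal perfectly must have learned. We answer the question exactly for linear teachers with affinely independent weights and classifiers with convex decision regions, under any positive data density. If $k>K/2$, the classifier makes no error on at least $2k+2-K$ classes. If $k\le K/2$, it may err on every class. Linear classifiers attain both bounds. The guarantee extends to nearly linear annotators and to teachers with far more classes than dimensions. For independent Gaussian logits, the worst accuracy compatible with zero risk is $\max\{0,2k/K-1\}+o(1)$.

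## 1 INTRODUCTION

Complementary label learning (CLL) trains a classifier from labels that name a wrong class (Ishida et al., 2017). When the wrong class is uniformly random, the classification error is $K-1$ times the *complementary risk*, the probability of predicting the complementary label (Chou et al., 2020). This identity justifies losses such as SCL_NL, which drive the complementary risk to zero.

The paper that prompted this work (Anonymous, n.d.) introduces the instance-dependent mechanism Min$k$, which draws the label from the $k$ classes that a pre-trained teacher ranks lowest. It reports that SCL_NL fits Min3 labels even better than uniform ones, while its accuracy falls sharply. This raises a question: *what must a classifier get right if it never predicts a Min$k$ label?*

Put $m=K-k$. Zero risk says only that the prediction is one of the teacher's top $m$ classes. For $m\ge2$, always predicting the runner-up has zero risk and zero accuracy, so no argument about a single instance can help. The runner-up rule, however, has non-convex decision regions. We show that convexity, which every linear classifier has, forces exact agreement with the teacher on all but $2m-2$ classes once $k$ exceeds $K/2$.

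Our contributions are at four levels:

- **Exact recovery.** We determine the least number of classes recovered at zero risk, for every $k$ (Theorem 2). For $K=10$ it is $0$ when $k\le5$, and $4,6,8,10$ when $k=6,7,8,9$.
- **Many classes.** The bound $2m-2$ does not depend on $K$. It holds, and is sharp, for teachers in general position of rank at least $2m$ in which any $2m-1$ classes can tie for first place (Theorem 1).
- **Stability.** The guarantee survives bounded perturbations of the annotator's logits, with an explicit margin (Theorem 3), and survives small positive risk (Corollary 1).
- **Losses.** We find the asymptotic worst-case accuracy of SCL_NL minimization in a Gaussian model (Theorem 4).

## 2 RELATED WORK

**Complementary label learning.** Consistency is known for uniform labels (Ishida et al., 2017; 2019; Chou et al., 2020) and for labels drawn through an invertible class-level transition matrix (Yu et al., 2018). Mai et al. (2026) concentrate the labels on a few classes by design, and their analysis also assumes an instance-independent matrix. Among the Min$k$ mechanisms, these assumptions cover in general only $k=K-1$. Anonymous (n.d.) bounds the estimation error of a surrogate risk, which does not control the classification error. We know of no earlier result on what zero complementary risk implies when $k\le K-2$.

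**Partial label learning.** A complementary label is a candidate set of size $K-1$. The closest general guarantees are those of Cour et al. (2011) and Liu & Dietterich (2014), which allow instance dependence but need the ambiguity degree to be less than one. Under Min$k$ with $k\le K-2$ it equals one, because the runner-up is never excluded. Our results give a sharp guarantee in this regime.

**Convex partitions.** The decision regions of a linear classifier form a power diagram (Aurenhammer, 1987). Partitions with restrictions on where each label may appear are studied in connection with Sperner's lemma (Mirzakhani & Vondrák, 2017), where the conclusions concern the set on which cells meet. Our conclusion is that certain cells contain prescribed regions. We use the standard fact that the cells of a convex partition are polyhedra (see León & Ziegler, 2018), along with standard tangent and recession cones.

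## 3 PRELIMINARIES

Let $K\ge3$, $1\le k\le K-1$ and $m=K-k$. The instance $X\in\mathbb R^d$ has an everywhere positive density. The teacher has distinct affine logits $z_j(x)=\langle w_j,x\rangle+\beta_j$, and the ground-truth label is $Y=\arg\max_j z_j(X)$. Let $B_k(x)$ be the set of the $k$ classes with the smallest logits. The Min$k$ label $\bar Y$ is uniform on $B_k(X)$. The complementary risk of a classifier $h$ is

$$\bar R(h)=\mathbb P(h(X)=\bar Y)=\tfrac1k\,\mathbb P\big(h(X)\in B_k(X)\big).\tag{1}$$

For student logits $g$ with softmax output $f$, the SCL_NL loss (Chou et al., 2020) and the COVR loss (Anonymous, n.d.) are

$$\bar\ell_{\rm SCL\_NL}=-\log(1-f_{\bar y}),\qquad \bar\ell_{\rm COVR}=\log(1+e^{g_{\bar y}})+\frac1{K-1}\sum_{j\ne\bar y}\log(1+e^{-g_j}).\tag{2}$$

A classifier is *linear* if it predicts $\arg\max_j g_j$ for affine functions $g_j$, with ties broken by index.

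## 4 CLASSIFIERS WITH ZERO COMPLEMENTARY RISK

### 4.1 CONVEX CLASSIFIERS AND THEIR TEACHERS

**Definition 1 (Convex classifier).** A *convex partition* is a finite family of closed convex cells $C_a$ that cover $\mathbb R^d$ and have disjoint interiors, where each cell is empty or has nonempty interior. A classifier $h$ is *convex* if, for some convex partition, $x\in C_{h(x)}$ for almost every $x$. It *recovers* class $b$ if $\mathbb P(Y=b,\ h(X)\ne b)=0$.

Linear classifiers are convex. So are oblique decision trees with at most one leaf per class.

**Definition 2 (Ties and rank).** Let $T_b=\{x:z_b(x)\ge z_a(x)\text{ for all }a\}$ and $M(x)=\{b:x\in T_b\}$. A set of classes *can tie* if it is contained in some $M(x)$. The teacher is *simple* if the weights $(w_b)_{b\in M(x)}$ are affinely independent for every $x$. Its *rank* is $r=\dim\operatorname{span}\{w_a-w_b\}$, and it has *full rank* if $r=K-1$.

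**Remark 1.** Almost every choice of parameters gives a simple teacher of rank $\min\{d,K-1\}$. A full-rank teacher is simple, and all of its classes can tie.

When $K>d+1$, affinely independent weights that form a face of $\operatorname{conv}\{w_j\}$ can tie, whatever the biases: equalize their logits and move far along a normal of the face. For independent standard Gaussian weights, with probability at least $1-e^{-cd}$, every set of at most $cd/\log(c'K/d)$ weights forms a face, where $c,c'>0$ are absolute constants (Mendelson et al., 2007; see also Donoho & Tanner, 2005). Thus the hypotheses of Theorem 1 below hold in dimension of order $m\log K$. This fact is not used in the proofs.

### 4.2 TWO WAYS TO LOSE CLASSES

The simplest way to lose classes at zero risk is to delete $m-1$ of them and follow the teacher on the rest. This still recovers $k+1$ classes. The following construction loses twice as many.

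**Definition 3 (Paired classifier).** Choose disjoint pairs of classes. If $a$ has partner $a'$, put $g_a=(2z_a+z_{a'})/3$. If $c$ is unpaired, put $g_c=z_c$. The *fully paired* classifier uses $\lfloor K/2\rfloor$ pairs and suppresses the leftover class, if any, by giving it the logit $g_a-1$ for some paired $a$.

**Proposition 1.**

*(a) Suppose that the teacher is simple, $K\ge 2m-1$, and every $2m-1$ classes can tie. A paired classifier with $m-1$ pairs has zero risk and recovers exactly the unpaired classes.*

*(b) Suppose that the teacher has full rank, $K\ge4$ and $k\le K/2$. The fully paired classifier has zero risk and recovers no class.*

The next section shows that no convex classifier loses more.

## 5 THEORETICAL ANALYSIS

### 5.1 CLASSES WITH INDEPENDENT LOGITS

In this subsection, $A$ is a set of classes with affinely independent weights. The differences of their logits can therefore be prescribed freely. For $b\in A$ and $\gamma\ge0$, write

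$$T_b^A(\gamma)=\{x: z_b(x)\ge z_a(x)+\gamma\ \text{ for all }a\in A\setminus\{b\}\}.$$

**Definition 4 (Order).** A convex partition $(C_a)_{a\in A}$ has *order $\kappa$ with slack $\delta\ge0$* if, whenever $x\in C_c$, at least $\kappa$ classes $a\in A\setminus\{c\}$ satisfy $z_a(x)\le z_c(x)+\delta$. Equivalently, fewer than $|A|-\kappa$ classes of $A$ have logits above $z_c(x)+\delta$.

For a full-rank teacher, zero risk gives order $k$ with slack $0$.

**Lemma 1.** *A partition of order $\kappa$, with any slack, has at least $\kappa+1$ nonempty cells.*

The next lemma is the main use of convexity. For $\delta=0$ it says that a class which is confused with fewer than $\kappa$ others is confused with none.

**Lemma 2.** *Let the partition have order $\kappa$ with slack $\delta$. Let $b\in A$, $\gamma\ge0$, and $R\subseteq A\setminus\{b\}$ with $|R|\le\kappa-1$. If no cell $C_c$ with $c\notin R\cup\{b\}$ meets the interior of $T_b^A(\gamma)$, then $T_b^A(\gamma+\delta)\subseteq C_b$.*

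We will view a partition from far away in a direction $v$, and from close to a point $y$:

$$C_a[v]=\{x:x+sv\in C_a\text{ for all large }s\},\qquad C_a\langle y\rangle=\{x:y+s(x-y)\in C_a\text{ for all small }s>0\}.$$

**Lemma 3.** *For any convex partition, $(C_a[v])_a$ and $(C_a\langle y\rangle)_a$ are convex partitions. Each nonempty new cell contains the corresponding cell $C_a$. Moreover, $C_a\langle y\rangle\neq\emptyset$ if and only if $y\in C_a$.*

These lemmas support an induction that removes two classes while lowering the order by only one.

**Proposition 2.** *Let the partition have order $\kappa$ with slack $\delta$, and suppose that $|A|<2\kappa$. Put $\mu=|A|-\kappa$. Then $T_b^A(\mu\delta)\subseteq C_b$ for at least $2\kappa+2-|A|$ classes $b\in A$.*

### 5.2 THE RECOVERY THEOREM

Now let the teacher be simple, and let $(C_a)$ be the partition of a convex classifier with zero risk. Call $b\in M(y)$ *exact at $y$* if $T_b^{M(y)}(0)\subseteq C_b\langle y\rangle$. Proposition 2 supplies exact classes at points where many classes tie. The next lemma carries exactness from one such point to another.

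**Lemma 4.** *Suppose that $b\in M(x)\cap M(y)$ and $|M(x)\cap M(y)|\ge2m$. If $b$ is exact at $y$, then it is exact at $x$.*

**Theorem 1.** *Let the teacher be simple and of rank at least $2m$, and let $h$ be convex with $\bar R(h)=0$. Then every set of $2m-1$ classes that can tie contains a class recovered by $h$.*

*In particular, if every $2m-1$ classes can tie, then $h$ recovers all but at most $2m-2$ classes. For every such teacher, a linear classifier with zero risk attains this bound.*

**Theorem 2.** *Let the teacher have full rank and let $K\ge4$. The least number of classes recovered by a convex classifier with zero risk is*

$$\begin{cases}2k+2-K,&k>K/2,\\[2pt] 0,&k\le K/2.\end{cases}\tag{3}$$

*The minimum is the same over linear classifiers.*

The case $K=2m$ shows that, for $m\ge2$, the rank condition in Theorem 1 cannot be lowered to $2m-1$.

**Remark 2.** The labels themselves determine a full-rank teacher's predictions for every $k$. For $a\ne b$, take a ball cut by the hyperplane $z_a=z_b$ on which $a$ and $b$ occupy positions $k$ and $k+1$ from the bottom. If another linear teacher $z'$ has the same sets $B_k$ almost everywhere, then $z'_a-z'_b$ has the sign of $z_a-z_b$ almost everywhere on this ball. It is therefore a positive multiple of $z_a-z_b$. So the threshold in (3) belongs to the training criterion and does not reflect a lack of information.

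### 5.3 STABILITY

The conclusion does not require the annotator to resolve near-ties correctly.

**Theorem 3.** *Let the teacher have full rank and let $k>K/2$. Suppose that the Min$k$ labels are generated from arbitrary measurable logits $\tilde z_j$ with $|\tilde z_j-z_j|\le\delta/2$ everywhere. Let $h$ be convex with zero risk for these labels. Then, for at least $2k+2-K$ classes $b$, we have $h(x)=b$ at almost every $x$ with*

$$z_b(x)-\max_{a\ne b}z_a(x)\ge m\delta.$$

The risk also need not vanish exactly.

**Corollary 1.** *Fix the distribution of $X$ and a simple teacher of rank at least $2m$ in which every $2m-1$ classes can tie. For each $\eta>0$ there is $\varepsilon>0$ such that every convex $h$ with $\bar R(h)\le\varepsilon$ satisfies $\mathbb P(Y=b,\ h(X)\ne b)\le\eta$ for all but at most $2m-2$ classes $b$.*

## 6 CONSEQUENCES FOR COMPLEMENTARY LOSSES

**Minimizing SCL_NL.** If $h(x)=\bar y$, then $\bar\ell_{\rm SCL\_NL}\ge f_{\bar y}\ge1/K$. Hence $\bar R(h)\le K\,\mathbb E\bar\ell_{\rm SCL\_NL}$, and Corollary 1 applies to any sequence of linear classifiers whose expected loss tends to zero.

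Conversely, the proof of Proposition 1 shows that its classifiers satisfy $g_{\bar Y}<\max_j g_j$ almost surely. If their logits are multiplied by $t\to\infty$, then $f_{\bar Y}\le1/2$ and $f_{\bar Y}\to0$. The expected loss tends to zero by dominated convergence. Our bounds therefore give the worst case over sequences that minimize SCL_NL. The same argument applies to SCL_EXP, whose excess loss is $e^{f_{\bar y}}-1$.

**Worst-case accuracy.** With balanced classes and $k>K/2$, Theorem 2 guarantees accuracy at least $(2k+2-K)/K$. Classes that are not recovered could add to this, but in general their contribution is negligible.

**Theorem 4.** *Let $X\sim N(0,I_K)$ and $z_j(x)=x_j$. Let $\operatorname{Acc}(K,k)$ be the infimum of $\mathbb P(h(X)=Y)$ over convex classifiers with zero risk. Then*

$$\max_{1\le k<K}\Big|\operatorname{Acc}(K,k)-\max\Big\{0,\frac{2k}K-1\Big\}\Big|\longrightarrow0\qquad(K\to\infty).$$

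*The same holds over linear classifiers.*

**Comparison with COVR.** In this model, an elementary symmetry argument shows that COVR has no bad minimizers. This is consistent with the gap between the two losses reported by Anonymous (n.d.), though it is not a guarantee for general teachers.

**Proposition 3.** *In the model of Theorem 4, for every $k$, the expected COVR loss has a unique minimizer among affine logits, and that minimizer has accuracy one.*

## 7 CONCLUSION

We determined what zero complementary risk certifies for convex classifiers under Min$k$. For a full-rank teacher, it certifies exact recovery of $2k+2-K$ classes when the annotator chooses among more than half of the classes, and of no class otherwise. The bound on the number of lost classes persists when there are far more classes than dimensions.

The study has three limitations. The positive results assume a linear or nearly linear teacher, a positive density and convex decision regions, so they do not cover networks trained end to end. They describe the worst minimizer and do not say which one gradient descent finds. Finally, Corollary 1 gives no rate.

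## REFERENCES

Anonymous. Rethinking one-vs-the-rest loss for instance-dependent complementary label learning. Manuscript under double-blind review, n.d.

F. Aurenhammer. Power diagrams: Properties, algorithms and applications. *SIAM Journal on Computing*, 16(1):78–96, 1987.

Y.-T. Chou, G. Niu, H.-T. Lin, and M. Sugiyama. Unbiased risk estimators can mislead: A case study of learning with complementary labels. *ICML*, 2020.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12:1501–1536, 2011.

D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. *PNAS*, 102(27), 2005.

T. Ishida, G. Niu, W. Hu, and M. Sugiyama. Learning from complementary labels. *NeurIPS*, 2017.

T. Ishida, G. Niu, A. Menon, and M. Sugiyama. Complementary-label learning for arbitrary losses and models. *ICML*, 2019.

E. León and G. M. Ziegler. Spaces of convex $n$-partitions. In *New Trends in Intuitive Geometry*. Springer, 2018.

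L.-P. Liu and T. G. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

T.-H. Mai, C.-K. Chiang, H.-H. Shih, G. Niu, M. Sugiyama, and H.-T. Lin. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586, 2026.

S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geometric and Functional Analysis*, 17, 2007.

M. Mirzakhani and J. Vondrák. Sperner's colorings and optimal partitioning of the simplex. In *A Journey Through Discrete Mathematics*. Springer, 2017.

X. Yu, T. Liu, M. Gong, and D. Tao. Learning with biased complementary labels. *ECCV*, 2018.

## APPENDIX

Appendix A treats the paired classifiers. Appendix B proves the results of Section 5.1, and Appendix C proves the recovery and stability theorems. Appendix D treats the Gaussian model. We often use that each cell is the closure of its interior, and so misses the interior of every other cell.

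## A PROOF OF PROPOSITION 1

*Proof.* Let $j$ be any maximizer of $g(x)$. If $j$ is paired, then $g_j\ge g_{j'}$ gives $z_j\ge z_{j'}$, and hence $z_j\ge g_j$. If $j$ is unpaired, then $z_j=g_j$. In both cases $z_j\ge g_a$ for every $a$. So $z_j$ is at least the teacher's logit for its own partner, for the lower member of every pair, and for every unpaired class that is not suppressed. For almost every $x$ the teacher's logits are distinct.

(a) At most $m-1$ classes lie above $j$, one from each pair, so the risk is zero. If an unpaired class has the strictly largest $z$, it has the strictly largest $g$. Thus it is recovered.

Let $a$ be paired, so that $m\ge2$, and let $c$ be unpaired. The classes $a,a',c$ can tie. By simplicity, for small $\eta>0$ there is a nonempty open set near a tie point on which $Y=a$, $z_a-z_c<\eta$ and $z_a-z_{a'}>3\eta$. There $g_a<z_a-\eta<g_c$, so $a$ is not recovered.

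(b) The prediction lies above its partner and above one member of every other pair. These are $\lfloor K/2\rfloor\ge k$ classes, so the risk is zero. A suppressed class has positive probability and is never predicted.

For paired $a$, choose another pair $\{c,c'\}$. There is a nonempty open set on which $Y=a$, both $z_c$ and $z_{c'}$ exceed $z_a-1$, and $z_{a'}<z_a-3$. There $g_a<z_a-1<g_c$. □

## B PROOFS FOR INDEPENDENT LOGITS

### B.1 PROOF OF LEMMA 1

*Proof.* Let $N$ index the nonempty cells. Choose $x$ at which every logit in $A\setminus N$ exceeds every logit in $N$ by more than $\delta$. Then $x\in C_c$ for some $c\in N$, and the $\kappa$ classes of Definition 4 all lie in $N\setminus\{c\}$. □

### B.2 PROOF OF LEMMA 2

*Proof.* Put $t_a=z_b-z_a$, so that $t_b=0$. Complete $(t_a)_{a\in A\setminus\{b\}}$ to affine coordinates $(t,\xi)$ on $\mathbb R^d$. For $u\in A\setminus\{b\}$, let $O_u$ be the set on which

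$$t_a>\gamma\quad(a\ne b),\qquad t_c>t_a+\delta\quad\big(c\in R,\ a\in A\setminus(R\cup\{u\})\big).$$

On $O_u$, a class $c\in R$ can satisfy $z_a\le z_c+\delta$ with $a\neq c$ only for $a\in(R\cup\{u\})\setminus\{c\}$. This set has at most $|R|<\kappa$ elements, so $C_c$ misses $O_u$. The cells indexed outside $R\cup\{b\}$ miss $O_u$ by hypothesis. Thus $O_u\subseteq C_b$.

Define $t^0_a=\gamma+\delta$ for $a\in R$, and $t_a^0=\gamma$ for $a\notin R\cup\{b\}$. For all $s\ge0$ and all $\xi$, the point $(t^0+se_u,\xi)$ is in the closure of $O_u$. To see this, add $2\eta$ to the coordinates in $R$, add $\eta$ to the other $t$-coordinates, and let $\eta\downarrow0$.

So $C_b$ contains these rays for every $u$ and $\xi$. By convexity it contains $\{(t,\xi):t\ge t^0\}$, which contains $T_b^A(\gamma+\delta)$. □

### B.3 PROOF OF LEMMA 3

*Proof.* Let $C_a$ be nonempty. For each other nonempty cell, choose a closed half-space that contains $C_a$ and whose interior misses that cell. The intersection $P$ of these half-spaces contains $C_a$. The interior of $P$ misses all other cells, so it lies in $C_a$. Hence $C_a=P$ is a polyhedron, given by finitely many affine inequalities $\phi\ge0$.

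If some $\phi$ strictly decreases along $v$, then $C_a[v]$ is empty. Otherwise $C_a[v]$ is obtained by deleting the inequalities that strictly increase along $v$. Similarly, $C_a\langle y\rangle$ is empty if $y\notin C_a$, and is otherwise obtained by deleting the inequalities that are strict at $y$. So each nonempty new cell is a polyhedron containing $C_a$.

A line meets the finitely many cells in intervals, so each new family covers $\mathbb R^d$. Suppose that two new cells had a common interior point. Then they would share $d+1$ affinely independent points. A single translation or homothety would map these points into both original cells, whose interiors would then meet. □

### B.4 PROOF OF PROPOSITION 2

*Proof.* We use induction on $\kappa$. Lemma 1 gives $\kappa+1\le|A|<2\kappa$. Thus there is nothing to prove for $\kappa\le1$, and always $\mu\ge1$.

Say that a vector $v$ *lowers* $u\in A$ if $\langle w_a-w_u,v\rangle=1$ for every $a\in A\setminus\{u\}$. Such vectors exist by affine independence. Moving along one preserves the logit differences within $A\setminus\{u\}$.

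**Case 1: there are distinct $a,u\in A$ and a vector $v$ lowering $u$ with $C_a[v]=\emptyset$.**

Far along $v$, the logit of $u$ is more than $\delta$ below all the others, so also $C_u[v]=\emptyset$. Choose $v'$ such that $-v'$ lowers $a$, and put

$$D_c=(C_c[v])[v'],\qquad A'=A\setminus\{a,u\}.$$

Since $D_a=D_u=\emptyset$, Lemma 3 shows that $(D_c)_{c\in A'}$ is a convex partition.

We claim that it has order $\kappa-1$ with slack $\delta$. Let $x\in D_c$. For large $s'$, the point $x'=x+s'v'$ lies in $C_c[v]$ and satisfies $z_a>z_c+\delta$. For large $s$, the point $x''=x'+sv$ lies in $C_c$ and satisfies the same inequality. Of the $\kappa$ classes given by Definition 4 at $x''$, none is $a$ and at most one is $u$. Logit differences within $A'$ are the same at $x$ and $x''$, which proves the claim.

We have $|A'|<2(\kappa-1)$ and $|A'|-(\kappa-1)=\mu-1$. By induction, at least

$$2(\kappa-1)+2-|A'|=2\kappa+2-|A|$$

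classes $b\in A'$ satisfy $T_b^{A'}((\mu-1)\delta)\subseteq D_b$. Fix such a class, and let $R=\{c\in A:D_c=\emptyset\}$. Then $b\notin R$. By Lemma 1 at least $\kappa$ of the cells $D_c$ are nonempty, so

$$|R|\le|A|-\kappa\le\kappa-1.$$

For $c\notin R\cup\{b\}$, Lemma 3 gives $C_c\subseteq D_c$. Hence $C_c$ misses the interior of $D_b$, which contains the interior of $T_b^A((\mu-1)\delta)$. Lemma 2 now gives $T_b^A(\mu\delta)\subseteq C_b$.

**Case 2: $C_a[v]\ne\emptyset$ whenever $v$ lowers a class other than $a$.**

Every such $v$ is then a recession direction of $C_a$. We first note that

$$x\in C_a\ \text{ and }\ z_a(x)-z_u(x)\le\gamma\ \text{ for all }u\in A\setminus\{a\}\quad\Longrightarrow\quad T_a^A(\gamma)\subseteq C_a.\tag{4}$$

Indeed, let $x'$ be interior to $T_a^A(\gamma)$. Each difference $z_a-z_u$ is strictly larger at $x'$ than at $x$. So $x'-x$ is a positive combination of vectors lowering the classes $u\ne a$; any component that changes no logit difference in $A$ can be absorbed into one of these vectors. Thus $x'\in C_a$, and (4) follows because $C_a$ is closed.

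Let $Q\subseteq A$ have $\mu$ elements. For $\eta>0$, choose a point $x_\eta$ at which the logits in $Q$ are equal and exceed every logit in $A\setminus Q$ by exactly $\delta+\eta$. By Definition 4, $x_\eta$ lies in no cell indexed outside $Q$. So $x_\eta\in C_q$ for some $q\in Q$, and (4) gives $T_q^A(\delta+\eta)\subseteq C_q$. Some $q$ occurs for a sequence $\eta\downarrow0$, and for this class $T_q^A(\delta)\subseteq C_q$.

Every set of $\mu$ classes thus contains a class with this property, so at most $\mu-1$ classes lack it. At least $\kappa+1\ge2\kappa+2-|A|$ classes have it. Since $T_q^A(\mu\delta)\subseteq T_q^A(\delta)$, the proof is complete. □

## C PROOFS OF THE RECOVERY THEOREMS

If a convex classifier has zero risk, then

$$x\in C_c\quad\Longrightarrow\quad \big|\{a:z_a(x)>z_c(x)\}\big|<m.\tag{5}$$

Otherwise $m$ strict inequalities would hold on a nonempty open subset of $C_c$. On that set $c\in B_k$, which contradicts (1).

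Suppose that the teacher is simple and $|M(y)|\ge2m$. By (5), only cells indexed by $M(y)$ contain $y$. Logit differences within $M(y)$ at $y+s(x-y)$ are $s$ times those at $x$. Lemma 3 and (5) therefore give

$$(C_c\langle y\rangle)_{c\in M(y)}\ \text{ is a convex partition of order }|M(y)|-m\text{ with slack }0.\tag{6}$$

By simplicity, the results of Section 5.1 apply to it with $A=M(y)$.

### C.1 PROOF OF LEMMA 4

*Proof.* By (6) and Lemma 1, at most $m-1$ classes of $M(y)$ have $C_c\langle y\rangle=\emptyset$. Hence

$$N=\{c\in M(x)\cap M(y):C_c\langle y\rangle\ne\emptyset\}$$

has at least $m+1$ elements, and it contains $b$.

Let $c\in N\setminus\{b\}$. We have $C_c\subseteq C_c\langle y\rangle$ and $T_b\subseteq T_b^{M(y)}(0)\subseteq C_b\langle y\rangle$. So $C_c$ misses the interior of $T_b$.

It follows that $C_c\langle x\rangle$ misses the interior of $T_b^{M(x)}(0)$. Indeed, if $x'$ were in both, then for small $s>0$ the point $x+s(x'-x)$ would lie in $C_c$ and have $b$ as its unique top class.

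Apply Lemma 2 to the partition (6) at $x$, with $\gamma=\delta=0$ and $R=M(x)\setminus N$. Since $|R|\le(|M(x)|-m)-1$, it gives $T_b^{M(x)}(0)\subseteq C_b\langle x\rangle$. □

### C.2 PROOF OF THEOREM 1

*Proof.* Choose coordinates $\mathbb R^d=\mathbb R^r\times\mathbb R^{d-r}$ in which the logit differences depend only on the first factor. Then $T_b=P_b\times\mathbb R^{d-r}$. The polyhedron $P_b$ contains no line, because the normals $w_b-w_a$ span $\mathbb R^r$.

At a vertex of $P_b$, at least $r$ defining inequalities are tight, so at least $r+1$ classes tie for first place. Along an edge, bounded or not, at least $r-1$ inequalities are tight throughout. So the points of an edge have at least $r$ top classes in common, including $b$.

Let $Q$ be a set of $2m-1$ classes that can tie. Then $\bigcap_{q\in Q}P_q$ is a nonempty face of each $P_q$ with $q\in Q$, and it has a vertex $p$. Choose $y\in\mathbb R^d$ projecting to $p$. We have $Q\subseteq M(y)$ and $|M(y)|\ge r+1>2m$.

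Proposition 2 therefore applies to (6), with $\kappa=|M(y)|-m$. It shows that at least $|M(y)|-(2m-2)$ classes of $M(y)$ are exact at $y$. In particular, some $b\in Q$ is exact at $y$.

The vertices and edges of a polyhedron containing no line form a connected graph. Since $r\ge2m$, repeated use of Lemma 4 shows that $b$ is exact at every point projecting to a vertex or an edge of $P_b$. All these points lie in $C_b$ by Lemma 3. A polyhedron containing no line is the convex hull of its vertices and edges. Hence $T_b\subseteq C_b$, and $b$ is recovered.

If every $2m-1$ classes can tie, there cannot be $2m-1$ unrecovered classes. Since $K\ge r+1>2m$, Proposition 1(a) shows that the bound is attained. □

### C.3 PROOF OF THEOREM 2

*Proof.* A full-rank teacher is simple, and all of its classes can tie. The condition $K-1\ge2m$ is equivalent to $k>K/2$. In that case Theorem 1 gives the minimum $K-(2m-2)=2k+2-K$. The other case is Proposition 1(b). □

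### C.4 PROOF OF THEOREM 3

*Proof.* The inequality $z_a>z_c+\delta$ implies $\tilde z_a>\tilde z_c$. If it held for $m$ classes $a$ at a point of $C_c$, it would hold for them on a nonempty open subset of $C_c$, and the risk would be positive. So the partition of $h$ has order $k$ with slack $\delta$. Apply Proposition 2 with $A=\{1,\dots,K\}$ and $\kappa=k$. □

### C.5 PROOF OF COROLLARY 1

*Proof.* Suppose not. Then there are convex classifiers $h_n$ with $\bar R(h_n)\to0$ and, after passing to a subsequence, a fixed set $Q$ of $2m-1$ classes such that $\mathbb P(Y=b,\ h_n(X)\ne b)>\eta$ for all $b\in Q$ and all $n$.

Apply Blaschke's selection theorem on increasing balls and take a diagonal subsequence. Along it, the indicator of each cell converges almost everywhere to the indicator of a closed convex set, possibly empty. The limiting indicators sum to one almost everywhere. Replace the limit sets of measure zero by empty sets. The remaining sets have disjoint interiors, and their union is closed and dense. They therefore form a convex partition.

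By dominated convergence, the classifier of this partition has zero risk, and its error is at least $\eta$ on each class of $Q$. This contradicts Theorem 1. □

## D PROOFS FOR THE GAUSSIAN MODEL

### D.1 PROOF OF THEOREM 4

*Proof.* Each class has probability $1/K$, so Theorem 2 gives the lower bound.

For the upper bound, use $m-1$ pairs if $k>K/2$, and the fully paired classifier otherwise. The unpaired classes contribute $(2k+2-K)/K$ and $0$ to the accuracy, respectively. It remains to show that $\mathbb P(Y\text{ is paired and }h(X)=Y)\to0$, uniformly in $k$.

Put $L=\sqrt{2\log K}$. With probability tending to one, $\max_jX_j\le L$. Given a paired value of $Y$ and given $X_Y$, the partner's logit is a standard normal conditioned to lie below $X_Y$. It therefore exceeds $L/10$ with probability at most $\mathbb P(N(0,1)>L/10)\to0$. So, outside an event of vanishing probability, a paired $Y$ satisfies

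$$g_Y\le\tfrac23L+\tfrac1{30}L=0.7L.$$

Now take one class from each pair, together with all unpaired classes that are not suppressed. Their student logits are at least $\lfloor K/2\rfloor$ independent centered Gaussians, each of variance at least $5/9$. Since $\sqrt5/3>0.74$, their maximum exceeds $0.72L$ with probability tending to one. A paired $Y$ is then not predicted. None of these estimates depends on $k$. □

### D.2 PROOF OF PROPOSITION 3

*Proof.* Put $\pi_j(x)=\mathbb 1(j\in B_k(x))/k$. The expected loss is the sum over $j$ of

$$\mathbb E\Big[\pi_j\log(1+e^{g_j})+\frac{1-\pi_j}{K-1}\log(1+e^{-g_j})\Big].\tag{7}$$

Each term is strictly convex in the coefficients of $g_j$. It is coercive unless some nonzero affine function is, almost everywhere, nonpositive where $\pi_j>0$ and nonnegative where $\pi_j<1$. For $k\ge2$, such a function would vanish on an open set. For $k=1$, it would make the region where $x_j$ is smallest a half-space, which is false for $K\ge3$. So the minimizer exists and is unique.

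Let $\bar x$ be the mean of the coordinates of $x$. The law of $X$ and the function $\pi_j$ are invariant under permutations fixing $j$, and under the reflection $x\mapsto x-2\bar x\mathbf 1$. Uniqueness gives $g_j=\alpha(x_j-\bar x)+\beta$. By symmetry, $\alpha$ and $\beta$ do not depend on $j$.

With $\sigma$ the logistic function, the derivative of (7) in $\alpha$ at $\alpha=0$ is

$$\Big(\sigma(\beta)+\frac{\sigma(-\beta)}{K-1}\Big)\,\mathbb E\big[\pi_j(X)(X_j-\bar X)\big].$$

The expectation is the same for every $j$. Its sum over $j$ is the expected mean of the $k$ smallest coordinates minus that of all coordinates, which is negative. So the derivative is negative for every $\beta$, and convexity gives $\alpha>0$ at the minimizer. Hence $\arg\max_jg_j(X)=Y$ almost surely. □
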